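# THE CRITICAL RISK FACTOR FOR BOUNDED SOLUTIONS OF THE RISK-SENSITIVE OPTIMALITY EQUATION WITH SETWISE CONTINUOUS TRANSITIONS

Claude

*Autonomous unpublished manuscript*

We consider risk-averse average cost control on a Borel state space, with compact action sets and a transition law that is setwise continuous in the action. The costs take values in $[0,1]$ and are lower semicontinuous in the action. No ergodicity is assumed. Using hitting times, we define a number $\gamma^*\in[0,\infty]$ that depends only on the transition law, and we prove that it is the exact threshold for the risk factor. Below $\gamma^*$, the optimality equation has a bounded solution for every cost, and the whole family of relative discounted value functions converges uniformly to such a solution. Above $\gamma^*$, there is a cost for which even the optimality inequality has no bounded solution. In particular, this characterizes the transition laws of this class that admit bounded solutions for all costs and all positive risk factors.

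**1. Introduction and the model.** Existence theorems for bounded solutions of the risk-sensitive optimality equation usually assume either a small risk factor or a strong mixing property. This leaves two questions. How small must the risk factor be? And for which transition laws is no restriction needed? We answer both for Borel models with compact action sets, setwise continuous transitions and bounded costs.

Our starting point is the work of Jaśkiewicz [14]. She derives the optimality inequality from Condition (**B**), a pointwise bound on the relative values $h_\beta$ of auxiliary discounted problems. In her two-state example, taken from [6], both Condition (**B**) and the inequality break down at one explicit value of the risk factor. She observes that ergodicity does not prevent this, interprets (**B**) as a kind of communication property, and conjectures that (**B**) does not imply the optimality equation.

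We identify the corresponding threshold in every model of our class (Theorem 2). It has two ingredients. First, *all* policies must satisfy a Doeblin condition, whose constants do not matter. Second, *some* policy must quickly reach any set that nearly exhausts a region in which the controller can keep the process. The exponential rate at which this can be done is the critical risk factor. We also prove that, under the Doeblin condition, $h_\beta$ converges uniformly as $\beta\to1$ whenever the equation has a bounded solution, and we identify the limit (Theorem 1). The solutions need not be unique up to a constant.

The equation goes back to Howard and Matheson [13]. Sufficient conditions for bounded solutions are given in [4, 6, 11] for discrete state spaces and in [9, 10] for general ones; see also the survey [2]. For finite uncontrolled chains, Cavazos-Cadena and Hernández-Hernández [7] characterize solvability for all costs. Akian, Gaubert and Hochart [1] give a related finite-dimensional criterion for nonlinear eigenproblems. The closest work on a general state space is by Pitera and Stettner [16]. They treat uncontrolled chains with a mixing property, obtain a sharp bound in terms of the mixing coefficient, and study conditions for solvability for all costs. We know of no earlier exact criterion for controlled processes on a general state space.

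After describing the model, we define $\gamma^*$ in Section 2. Section 3 treats the limit of the discounted problems, and Section 4 proves the main result. In Section 5 we compute $\gamma^*$ for several classes of models and return to Condition (**B**).

The model consists of the following objects.

(i) The state space $X$ and the action space $A$ are Borel spaces.

(ii) The set $K\subset X\times A$ of admissible pairs is Borel, and its sections $A(x)$ are nonempty and compact.

(iii) The transition law $q$ is a stochastic kernel on $X$ given $K$.

(iv) The cost $c$ belongs to the class $\mathcal C$ of Borel functions $K\to[0,1]$ such that each $c(x,\cdot)$ is lower semicontinuous.

The following assumption is in force throughout.

CONDITION (**S**). For each $x\in X$ and each Borel set $B\subset X$, the function $q(B|x,\cdot)$ is continuous on $A(x)$.

Let $\Pi$ be the set of all randomized history-dependent policies. Let $F$ be the set of stationary policies, that is, Borel maps $f$ with $f(x)\in A(x)$. We write $P_x^\pi$ and $E_x^\pi$ for the law of the process $\{(x_k,a_k)\}$ and the corresponding expectation. For a risk factor $\gamma>0$, put

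$$J_n(x,\pi)=\log E_x^\pi\exp\Big\{\gamma\sum_{k=0}^{n-1}c(x_k,a_k)\Big\},\qquad J(x,\pi)=\limsup_{n\to\infty}\frac{J_n(x,\pi)}{\gamma n},$$

and $J^*(x)=\inf_{\pi\in\Pi}J(x,\pi)$.

REMARK 1. The range $[0,1]$ is a normalization. For an arbitrary bounded cost, lower semicontinuous in the action, the quantity to be compared with $\gamma^*$ is $\gamma(\sup c-\inf c)$.

**2. Preliminaries.** All subsets of $X$ and all functions on $X$ considered below are Borel. Let $B_b(X)$ be the space of bounded functions with the supremum norm. We write $\operatorname{sp}(g)=\sup g-\inf g$ and $\mu(g)=\int g\,d\mu$. For $u:X\to[0,\infty]$, define

$$Lu(x)=\min_{a\in A(x)}\int u(y)\,q(dy|x,a),\qquad Gu(x)=\min_{a\in A(x)}e^{\gamma c(x,a)}\int u(y)\,q(dy|x,a),$$

and let $Th=\log Ge^h$. The operators $L$ and $G$ are monotone, positively homogeneous and concave, and $Lu\le Gu\le e^\gamma Lu$. The operator $T$ is monotone and commutes with the addition of constants, so it is nonexpansive on $B_b(X)$.

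LEMMA 1. (a) *The function $Gu$ is Borel, and the minimum is attained by some $f\in F$. The same holds for $L$.*

(b) *If $u_n\uparrow u$, then $Gu_n\uparrow Gu$. For any sequence, $G(\liminf u_n)\le\liminf Gu_n$. For a uniformly bounded sequence, $\limsup Gu_n\le G(\limsup u_n)$. The same holds for $L$.*

(c) *For each $x$ there is a probability measure $\varphi_x$ such that $P_x^\pi(x_k\in\cdot)\ll\varphi_x$ for all $\pi$ and $k$. Moreover, for each fixed $k$,*

$$\inf_\pi P_x^\pi(x_k\in B)\to1\qquad\text{as }\varphi_x(B)\to1.$$

PROOF. The functions being minimized are lower semicontinuous in $a$, so (a) is the measurable selection theorem (Proposition D.5 in [12]).

A minimum over a compact set commutes with an increasing limit of lower semicontinuous functions (Proposition 10.1 in [17]). This gives the first claim of (b). For bounded decreasing sequences, the analogous claim follows from dominated convergence and an interchange of two infima. Applying these facts to $\inf_{k\ge n}u_k$ and $\sup_{k\ge n}u_k$ gives the rest of (b).

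For (c), choose $f_1,f_2,\ldots\in F$ such that $\{f_i(x)\}$ is dense in $A(x)$ for each $x$ (Theorems 28.8 and 12.13 in [15]). By (**S**), the kernel $p(\cdot|x)=\sum_i2^{-i}q(\cdot|x,f_i(x))$ satisfies $q(\cdot|x,a)\ll p(\cdot|x)$ for all $a\in A(x)$. By induction, $P_x^\pi(x_k\in\cdot)\ll p^k(\cdot|x)$. Put $\varphi_x=\sum_{k\ge0}2^{-k-1}p^k(\cdot|x)$.

Backward induction gives $\inf_\pi P_x^\pi(x_k\in B)=L^k1_B(x)$. If $\varphi_x(B_j')\ge1-2^{-j}$, the sets $B_j=\bigcap_{i\ge j}B_i'$ increase to a set of full $\varphi_x$-measure. By (b), $L^k1_{B_j'}(x)\ge L^k1_{B_j}(x)\uparrow1$. This proves the last claim. □

We shall use backward induction for other finite horizon problems without comment. For example, $T^n0(x)=\inf_\pi J_n(x,\pi)$.

For $\beta\in(0,1)$, let $V_\beta$ be the unique fixed point in $B_b(X)$ of the contraction $g\mapsto T(\beta g)$. It is the value function of the discounted minimax problem in [14], and $0\le(1-\beta)V_\beta\le\gamma$. Put

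$$m_\beta=\inf_XV_\beta,\qquad h_\beta=V_\beta-m_\beta,\qquad \widehat l=\limsup_{\beta\to1}(1-\beta)m_\beta\in[0,\gamma].$$

Condition (**B**) of [14] says that $\sup_\beta h_\beta(x)<\infty$ for each $x$. The *optimality equation* and the *optimality inequality* are

$$h+l=Th,\tag{1}$$

$$h+\widehat l\ge Th.\tag{2}$$

In (1) the constant $l$ is part of the solution. In (2) the constant must be prescribed, since any large constant would make the inequality trivially solvable.

We record two estimates. Iterating $T(\beta V_\beta)\ge\beta V_\beta+(1-\beta)m_\beta$ gives $T^n0\ge n(1-\beta)m_\beta-\gamma/(1-\beta)$. Hence

$$\widehat l\le\liminf_{n\to\infty}\frac1n\inf_XT^n0.\tag{3}$$

Next, suppose that $(l,h)$ solves (1) with $h$ bounded. Then $V_\beta-l/(1-\beta)$ is the fixed point of the monotone contraction $g\mapsto T(\beta g)-l$. This map does not increase $h-\inf h$ and does not decrease $h-\sup h$. Therefore

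$$\|V_\beta-l/(1-\beta)\|\le\operatorname{sp}(h),\qquad\text{and so }l=\widehat l.\tag{4}$$

We now define the critical risk factor. Let $\tau_B=\inf\{n\ge0:x_n\in B\}$ and

$$r_n(B)=\sup_{x\in X}\inf_{\pi\in\Pi}P_x^\pi(\tau_B\ge n).$$

With $L_Bu=1_{X\setminus B}Lu$, we have $r_n(B)=\|L_B^n1\|$. Thus $r_{n+k}(B)\le r_n(B)r_k(B)$, and the limit

$$\kappa(B)=-\lim_{n\to\infty}\frac1n\log r_n(B)\in[0,\infty]$$

exists. It is nondecreasing in $B$.

DEFINITION 1. A nonempty set $Y\subset X$ is *viable* if for each $x\in Y$ there is $a\in A(x)$ with $q(Y|x,a)=1$. An *exhaustion* is a nondecreasing sequence $\{B_j\}$ of sets whose union contains a viable set. Put

$$\kappa^*=\inf\Big\{\lim_{j\to\infty}\kappa(B_j):\ \{B_j\}\text{ is an exhaustion}\Big\}.$$

A set $B$ contains a viable set if and only if

$$P_x^f(x_k\in B\text{ for all }k\ge0)=1\qquad\text{for some }x\in X,\ f\in F.\tag{5}$$

Indeed, for a given $f$, the set of states $x$ satisfying (5) is viable if it is nonempty. Conversely, if $Y$ is viable, a minimizer in $L1_{X\setminus Y}$ keeps the process in $Y$.

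CONDITION (**D**). There are a probability measure $\nu$ on $X$, an integer $N\ge1$ and $\delta\in(0,1)$ such that

$$\nu(B)\ge1-\delta\quad\Longrightarrow\quad P_x^\pi(\tau_B\le N)\ge\delta\quad\text{for all }x\in X,\ \pi\in\Pi.$$

This Doeblin condition allows several recurrent classes. It holds in every model with finitely many states.

DEFINITION 2. The *critical risk factor* of $q$ is $\gamma^*=\kappa^*$ if (**D**) holds, and $\gamma^*=0$ otherwise.

LEMMA 2. *If $\gamma<\kappa(B)$, there is $w\in B_b(X)$, $w\ge1$, such that:*

(a) *$e^\gamma Lw\le w$ on $X\setminus B$;*

(b) *every bounded $u\ge0$ with $u\le e^\gamma Lu$ on $X\setminus B$ satisfies $\|u\|\le\|w\|\sup_Bu$.*

PROOF. Choose $s\in(\gamma,\kappa(B))$ and $k$ with $e^{sk}r_k(B)<1$. Repeat periodically a Markov policy that minimizes $P_x^\pi(\tau_B\ge k)$ for all $x$. The resulting policy satisfies $P_x^\pi(\tau_B\ge ik)\le r_k(B)^i$, so $\sup_xE_x^\pi e^{s\tau_B}<\infty$.

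Hence the functions $w_n(x)=\inf_\pi E_x^\pi e^{s(\tau_B\wedge n)}$ increase to a bounded limit $w\ge1$. Since $w_{n+1}=1_B+e^sL_Bw_n$, Lemma 1(b) gives $w=1_B+e^sL_Bw$. This proves (a).

For (b), let $\alpha=\sup(u/w)$. Outside $B$ we have $u\le\alpha e^\gamma Lw=\alpha e^{\gamma-s}w$. Thus $\alpha\le\max\{\sup_Bu,\alpha e^{\gamma-s}\}$, and so $\alpha\le\sup_Bu$. □

For $g\in B_b(X)$, define the twisted transition law

$$q^g(dy|x,a)=\frac{e^{g(y)}q(dy|x,a)}{\int e^{g(z)}q(dz|x,a)}.$$

It satisfies (**S**), and $q^g\ge e^{-\operatorname{sp}(g)}q$.

LEMMA 3. *Assume* (**D**). *Let $\operatorname{sp}(g)\le R$, and let $\widetilde P_x^\pi$ denote the law of the process under $q^g$.*

(a) *If $u:X\to[0,\infty]$ satisfies $Lu\le e^\gamma u$ and $\nu\{u\ge t\}\ge1-\delta$, then $u\ge\delta e^{-\gamma N}t$ on $X$.*

(b) *If $\nu(B)\ge1-\delta$, then $\widetilde P_x^\pi(\tau_B>iN)\le(1-\delta e^{-RN})^i$ for all $x,\pi,i$.*

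(c) *If $Z_j\downarrow\varnothing$ and $\eta>0$, there are $n$ and $j$ such that $\widetilde P_x^\pi(x_n\in Z_j)\le\eta$ for all $x,\pi$.*

PROOF. (a) Let $u(x)<\infty$, and let $f$ be a minimizer in $Lu$. Then $e^{-\gamma n}u(x_n)$ is a nonnegative supermartingale under $P_x^f$. Stop it at $\tau_{\{u\ge t\}}\wedge N$ and use (**D**).

(b) Since $q^g\ge e^{-R}q$, we have $\widetilde P_x^\pi(\tau_B\le N)\ge\delta e^{-RN}$. Now condition on the history at times $N,2N,\ldots$.

(c) By (b), there is $n$ such that $\widetilde P_x^\pi(\tau_B>n)\le\eta/2$ whenever $\nu(B)\ge1-\delta$. By Lemma 1(b) for $q^g$, the sets

$$B_j=\Big\{x:\ \inf_\pi\widetilde P_x^\pi(x_k\notin Z_j)\ge1-\eta/2\ \text{ for }k=0,\ldots,n\Big\}$$

increase to $X$. Choose $j$ with $\nu(B_j)\ge1-\delta$ and condition on the history at $\tau_{B_j}$. □

**3. The limit of the auxiliary discounted problems.** We begin with lower and upper limits along a sequence of discount factors. The lower limit is the one used in [14].

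PROPOSITION 1. *Let $\beta_n\to1$.*

(a) *The function $h=\liminf h_{\beta_n}:X\to[0,\infty]$ satisfies* (2). *Under* (**D**), *the set $\{h<\infty\}$ is viable.*

(b) *Assume* (**D**) *and $(1-\beta_n)m_{\beta_n}\to\widehat l$. Put*

$$y_n=\exp\{\beta_n(V_{\beta_n}-\sup V_{\beta_n})\},\qquad y=\limsup y_n.$$

*If* (2) *has a bounded solution and $\{y=0\}$ contains no viable set, then* (1) *has a bounded solution.*

PROOF. Every positive multiple $z$ of $e^{\beta V_\beta}$ satisfies

$$Gz=e^{(1-\beta)V_\beta}z.\tag{6}$$

(a) Let $u_n=\exp(\beta_nh_{\beta_n})$. Then $\liminf u_n=e^h$ and $Gu_n=\exp\{(1-\beta_n)m_{\beta_n}+h_{\beta_n}\}$. Lemma 1(b) gives (2).

By (6), $Lu_n\le e^\gamma u_n$. Since $\inf u_n=1$, Lemma 3(a) shows that $\nu\{u_n<t\}>\delta$ for $t=2e^{\gamma N}/\delta$. Some state therefore belongs to infinitely many of these sets, and $h$ is finite there. If $h(x)<\infty$, then (2) provides an action $a$ with $\int e^h\,dq(\cdot|x,a)<\infty$. Hence $\{h<\infty\}$ is viable.

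(b) By (6) and Lemma 1(b), $Gy\ge e^{\widehat l}y$. Thus $e^{-k\widehat l}G^ky$ increases to a limit $z$. Let $h\ge0$ be a bounded solution of (2). Since $y\le1\le e^h$, we have $z\le e^h$. Moreover, $Gz=e^{\widehat l}z$.

If $\{z=0\}$ were nonempty, this equation would make it a viable subset of $\{y=0\}$. So $z>0$ everywhere. As $Lz\le e^\gamma z$, Lemma 3(a) gives $\inf z>0$. Thus $\log z$ is a bounded solution of (1). □

Let $\mathcal M$ be the set of probability measures $\mu$ on $X$ such that

$$\mu(Gz)\le e^{\widehat l}\mu(z)\qquad\text{for all bounded }z\ge0.$$

THEOREM 1. *Assume* (**S**) *and* (**D**). *For any $c\in\mathcal C$ and $\gamma>0$, the following are equivalent:*

(i) $\sup_\beta\|h_\beta\|<\infty$;

(ii) *equation* (1) *has a bounded solution;*

(iii) *$V_\beta-\widehat l/(1-\beta)$ converges uniformly as $\beta\to1$.*

*In this case the limit $h^*$ solves* (1), *and $h_\beta\to h^*-\inf h^*$ uniformly. Furthermore, $h^*$ is the largest $g\in B_b(X)$ such that*

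$$g+\widehat l\le Tg\qquad\text{and}\qquad\mu(ge^g)\le0\quad\text{for all }\mu\in\mathcal M.\tag{7}$$

REMARK 2. The plan of the proof comes from the work of Davini, Fathi, Iturriaga and Zavidovique [8] on convex Hamilton–Jacobi equations: invariant measures give an upper constraint, and discounted occupation measures give a lower bound. Without convexity their conclusion can fail [19]. Our operator $T$ is in general neither convex nor concave, and the family $\{h_\beta\}$ is not assumed to be compact. We use instead the concavity of $G$, the convexity of $t\log t$, and Condition (**D**).

PROOF OF THEOREM 1. Clearly (iii) implies (i). Under (i), the function $h$ of Proposition 1(a) is bounded and the function $y$ of Proposition 1(b) is positive. This gives (ii).

Assume (ii). Let $h$ be a bounded solution, and put

$$R=\operatorname{sp}(h),\qquad H=e^{-\widehat l}G,\qquad W_\beta=V_\beta-\frac{\widehat l}{1-\beta},\qquad u_\beta=e^{\beta W_\beta},\qquad\varepsilon=\frac{1-\beta}{\beta}.$$

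By (4) and the definition of $V_\beta$,

$$e^{-R}\le u_\beta\le e^R,\qquad Hu_\beta=u_\beta^{1+\varepsilon}.\tag{8}$$

Since $t^{1+\varepsilon}\ge t+\varepsilon t\log t$, it follows that

$$\mu(u_\beta\log u_\beta)\le0\qquad\text{for all }\mu\in\mathcal M.\tag{9}$$

We shall also use the following observation. Suppose that $\log z'$ is bounded and $f$ is a minimizer in $Hz'$. Then the Markov kernel $P(\cdot|x)=q^{\log z'}(\cdot|x,f(x))$ satisfies

$$Hz\le(Hz')\,P(z/z')\qquad\text{for all }z\ge0.\tag{10}$$

*Step 1: a lower bound for $u_\beta$.* Fix $x\in X$. Let $P$ be the kernel in (10) for $z'=u_\beta$, and define

$$\sigma_\beta=(1-\beta)\sum_{k\ge0}\beta^kP^k(\cdot|x),\qquad\mu_\beta(z)=\sigma_\beta(z/u_\beta).$$

The measure $\mu_\beta$ is absolutely continuous with respect to $\varphi_x$, and its mass lies in $[e^{-R},e^R]$. From (8), (10) and $\beta\sigma_\beta P\le\sigma_\beta$, we get

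$$\mu_\beta(Hz)\le\beta^{-1}e^{\varepsilon R}\mu_\beta(z)\qquad\text{for all bounded }z\ge0.\tag{11}$$

Let $v$ satisfy $\log v\in B_b(X)$ and $v\le Hv$. Put $\xi=v/u_\beta$. By (10), $P\xi\ge\xi u_\beta^{-\varepsilon}$. Using $e^{-t}\ge1-t$ and $\xi\log\xi\ge\xi-1$, we obtain

$$P\xi\ge\xi+\varepsilon\xi\log\xi-\varepsilon\xi\log v\ge(1+\varepsilon)\xi-\varepsilon(1+\xi\log v).$$

Equivalently, $\xi\le\beta P\xi+(1-\beta)(1+\xi\log v)$. Iteration yields

$$v(x)/u_\beta(x)\le1+\mu_\beta(v\log v).\tag{12}$$

*Step 2: limits of $\mu_\beta$.* Let $\beta_n\to1$, and let $\mu$ be a weak* cluster point of $\{\mu_{\beta_n}\}$ in the dual of $B_b(X)$. It is a nonzero positive finitely additive measure that vanishes on $\varphi_x$-null sets. By (11), $\mu(Hz)\le\mu(z)$ for all bounded $z\ge0$.

We claim that $\mu$ is countably additive. Let $\widetilde L$ be the operator $L$ for the law $q^h$. Equation (1) gives $H(e^hz)\ge e^h\widetilde Lz$ for $z\ge0$. Given $Z_j\downarrow\varnothing$ and $\eta>0$, Lemma 3(c) therefore provides $n$ and $j$ with

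$$H^n(e^h1_{X\setminus Z_j})\ge(1-\eta)e^h.$$

Applying $\mu$, we get $\mu(e^h1_{X\setminus Z_j})\ge(1-\eta)\mu(e^h)$. Hence $\mu(Z_j)\to0$, as claimed. So $\mu$ is a positive multiple of an element of $\mathcal M$, and $\mu\ll\varphi_x$.

Choose $\beta_n$ so that $u_{\beta_n}(x)\to\liminf_{\beta\to1}u_\beta(x)$. Then (12) shows that, for every $v$ as in Step 1,

$$\mu(v\log v)\le0\ \text{ for all }\mu\in\mathcal M\text{ with }\mu\ll\varphi_x\quad\Longrightarrow\quad v(x)\le\liminf_{\beta\to1}u_\beta(x).\tag{13}$$

*Step 3: pointwise convergence.* Now choose $\beta_n\uparrow1$ with $u_{\beta_n}(x)\to\limsup_{\beta\to1}u_\beta(x)$. By weak compactness in $L^2(\varphi_x)$ and Mazur's lemma, there are finite convex combinations $v_n$ of $\{u_{\beta_k}:k\ge n\}$ that converge $\varphi_x$-almost everywhere. Put $v=\limsup v_n$ on all of $X$. Then $v(x)=\limsup_{\beta\to1}u_\beta(x)$.

By concavity and (8), $Hv_n\ge\exp\{-R(1-\beta_n)/\beta_n\}v_n$. Lemma 1(b) gives $Hv\ge v$. If $\mu\in\mathcal M$, then (9) and convexity give $\mu(v_n\log v_n)\le0$. If also $\mu\ll\varphi_x$, dominated convergence gives $\mu(v\log v)\le0$. By (13), the limit $u(x)=\lim_{\beta\to1}u_\beta(x)$ exists.

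Since $x$ was arbitrary, (8) and Lemma 1(b) give $Hu=u$. By (9), $h^*=\log u$ satisfies (7). By (13) with $v=e^g$, it dominates every $g$ satisfying (7).

*Step 4: uniform convergence.* Let $\beta_n\to1$. By Egorov's theorem, $u_{\beta_n}\to u$ uniformly on a set $B$ with $\nu(B)\ge1-\delta$. For $\beta=\beta_n$, let $(z,z')$ be either $(u,u_\beta)$ or $(u_\beta,u)$, and put $\xi=z/z'$. By (8) and (10), $\xi\le e^{\varepsilon R}P\xi$. Stop at $\tau_B\wedge N$ and use Lemma 3(b). With $\delta'=\delta e^{-2RN}$, this gives

$$\sup_X\xi\le e^{\varepsilon RN}\Big[\delta'\sup_B\xi+(1-\delta')\sup_X\xi\Big].$$

Here $\sup_B\xi\to1$ and $\sup_X\xi\le e^{2R}$. Hence $\limsup_n\sup_X\xi\le1$ for both choices of $(z,z')$. Thus $\beta W_\beta\to h^*$ uniformly, and (iii) follows. □

**4. The critical risk factor.** We can now state the main result.

THEOREM 2. *Assume* (**S**), *and let $\gamma>0$.*

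(a) *Let $\gamma<\gamma^*$. Then, for every $c\in\mathcal C$, we have $\sup_\beta\|h_\beta\|<\infty$, and $h_\beta$ converges uniformly as $\beta\to1$ to a bounded solution $h$ of* (1). *Every $\widehat f\in F$ attaining the minimum in $Th$ satisfies*

$$J(x,\widehat f)=J^*(x)=\widehat l/\gamma\qquad\text{for all }x\in X.$$

(b) *Let $\gamma>\gamma^*$. Then there is $c\in\mathcal C$, depending only on the state, for which* (2) *has no bounded solution. For this cost,* (1) *has no bounded solution with any constant $l$, and $\sup_\beta\|h_\beta\|=\infty$.*

(c) *If* (**D**) *fails and $x\in X$ is given, the cost in* (b) *can be chosen so that every solution $h:X\to[0,\infty]$ of* (2) *has $h(x)=\infty$. For this cost, Condition* (**B**) *fails.*

*In particular,* (1) *has a bounded solution for all $c\in\mathcal C$ and all $\gamma>0$ if and only if* (**D**) *holds and $\kappa^*=\infty$.*

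REMARK 3. (a) In the risk-neutral theory on denumerable spaces, the necessity of a Doeblin condition for bounded solutions goes back to Cavazos-Cadena [3]. For finite $X$, viable sets correspond to the dominions of the minimizing player in [1].

(b) Condition (**D**) does not follow from $\kappa^*=\infty$. For example, let $X=\{0,1,\ldots\}$ and let the controller choose between the moves $x\to x+1$ and $x\to0$.

(c) The theorem makes no claim for $\gamma=\gamma^*$. Section 5 shows that both outcomes occur there.

The proof of (b) uses a stability property of bounded solutions. For $g\in B_b(X)$, put

$$\lambda(g)=\lim_{n\to\infty}\frac1n\log\sup_x\inf_\pi E_x^\pi\exp\Big\{\sum_{k=0}^{n-1}g(x_k)\Big\}.$$

By subadditivity, the limit exists and equals the infimum over $n$. The functional $\lambda$ is monotone and nonexpansive. If $\gamma c(x,a)=g(x)$, then (3) gives $\widehat l\le\lambda(g)$.

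LEMMA 4. *Assume* (**D**), *and let $Z_j\downarrow\varnothing$. Suppose that $g,h\in B_b(X)$ and a constant $l$ satisfy $h+l\ge g+\log Le^h$. Then, for some $t>0$,*

$$\lim_{j\to\infty}\lambda(g+t1_{Z_j})\le l.$$

PROOF. Let $f$ be a minimizer in $Le^h$. Write $\widetilde E_x$ for expectation under the kernel $q^h(\cdot|x,f(x))$. The hypothesis gives

$$e^{g(x)}q(dy|x,f(x))\le e^{l+h(x)-h(y)}q^h(dy|x,f(x)).$$

Therefore, with $S_{n,j}=\sum_{k<n}1_{Z_j}(x_k)$,

$$E_x^f\exp\Big\{\sum_{k<n}g(x_k)+tS_{n,j}\Big\}\le e^{nl+\operatorname{sp}(h)}\,\widetilde E_xe^{tS_{n,j}}.\tag{14}$$

By Lemma 3(b), there are $t>0$ and $M<\infty$ such that $\widetilde E_xe^{t\tau_B}\le M$ for all $x$ and all $B$ with $\nu(B)\ge1-\delta$.

Fix $n$. The sets $B_j=\{x:\widetilde E_xe^{tS_{n,j}}\le2\}$ increase to $X$, so $\nu(B_j)\ge1-\delta$ for large $j$. With $\tau=\tau_{B_j}$, we have $S_{n,j}\le\tau+\sum_{k<n}1_{Z_j}(x_{\tau+k})$. The strong Markov property then gives $\widetilde E_xe^{tS_{n,j}}\le2M$ for all $x$. Since $\lambda$ is an infimum over $n$, (14) yields

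$$\lim_j\lambda(g+t1_{Z_j})\le l+\frac{\operatorname{sp}(h)+\log(2M)}n.$$

Let $n\to\infty$. □

PROOF OF THEOREM 2. *Part* (a). Here (**D**) holds and $\gamma<\kappa^*$. Choose $\beta_n\to1$ with $(1-\beta_n)m_{\beta_n}\to\widehat l$. We verify the two hypotheses of Proposition 1(b).

Let $u=\exp(\liminf h_{\beta_n})$. By Proposition 1(a), $Gu\le e^{\widehat l}u$, and the sets $B_j=\{u\le j\}$ form an exhaustion. Choose $j$ with $\kappa(B_j)>\gamma$, take $w$ from Lemma 2, and put $v=\min\{u,jw\}$. Then $1\le v\le j\|w\|$.

At a state where $u\le jw$, we have $Gv\le Gu\le e^{\widehat l}v$. Any other state lies outside $B_j$, and there

$$Gv\le je^\gamma Lw\le jw=v\le e^{\widehat l}v.$$

So $\log v$ is a bounded solution of (2).

Next, suppose that $\{y=0\}$ contains a viable set. By (5), there are $x$ and $f$ such that $y_n\to0$ almost everywhere with respect to

$$\psi=\sum_{k\ge0}2^{-k-1}P_x^f(x_k\in\cdot).$$

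Egorov's theorem gives increasing sets $C_j$ with $\psi(C_j)\to1$, on each of which $y_n\to0$ uniformly. By (5), they form an exhaustion, so $\kappa(C_j)>\gamma$ for some $j$. By (6), $y_n\le Gy_n\le e^\gamma Ly_n$. Lemma 2(b) now gives a constant $M$, independent of $n$, with

$$1=\|y_n\|\le M\sup_{C_j}y_n\to0,$$

a contradiction.

Thus (1) has a bounded solution, and Theorem 1 gives the claims about $h_\beta$. Iterating (1) gives $J_n(x,\widehat f)\le n\widehat l+\operatorname{sp}(h)$, while (3) gives $\gamma J^*\ge\widehat l$. This proves (a).

*Part* (c). For each $j\ge1$, Condition (**D**) fails for the triple $(\varphi_x,j,2^{-j})$. So there are a set $B_j'$, a state $z_j$ and a policy $\pi_j$ with

$$\varphi_x(B_j')\ge1-2^{-j},\qquad P_{z_j}^{\pi_j}(\tau_{B_j'}\le j)<2^{-j}.$$

The sets $B_j=\bigcap_{i\ge j}B_i'$ increase, and $\varphi_x(B_j)\to1$. By Lemma 1(c), we can choose $j_1<j_2<\cdots$ such that $\inf_\pi P_x^\pi(x_k\in B_{j_i})\ge1/2$ for all $k<4^i$. Define

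$$c=\sum_{i\ge1}2^{-i}1_{B_{j_i}}.$$

By Jensen's inequality, $T^n0(x)\ge\gamma2^{i-1}$ for $n=4^i$. Hence $\sup_nT^n0(x)=\infty$.

On the other hand, $c\le2^{-i}$ outside $B'_{j_i}$. For fixed $n$ and $j_i\ge n$, it follows that

$$\exp\{T^n0(z_{j_i})\}\le\exp\{\gamma n2^{-i}\}+2^{-j_i}e^{\gamma n}\longrightarrow1\qquad(i\to\infty).$$

Thus $\inf_XT^n0=0$ for each $n$, and $\widehat l=0$ by (3). Any solution $h\ge0$ of (2) then satisfies $h\ge T^n0$ for all $n$, so $h(x)=\infty$. By Proposition 1(a), Condition (**B**) fails at $x$.

*Part* (b). The second sentence follows from the first, by (4) and Proposition 1(a). If (**D**) fails, the cost just constructed proves the first sentence. So assume (**D**) and $\gamma>\kappa^*$.

Take an exhaustion $\{B_j\}$ with $s:=\lim_j\kappa(B_j)<\gamma$, and a viable set $Y$ contained in its union. Replacing $B_j$ by $B_j\cap Y$, we may assume that $B_j\uparrow Y$. Put

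$$Z_j=Y\setminus B_j,\qquad g_0=\gamma1_{X\setminus Y},\qquad\Lambda(g,t)=\lim_{j\to\infty}\lambda(g+t1_{Z_j})\quad(t\ge0).$$

Then $Z_j\downarrow\varnothing$, and $\Lambda$ is nondecreasing in both arguments.

For the cost $c=1_{X\setminus Y}$, we have $T^n0=0$ on $Y$, so $\widehat l=0$. A bounded solution of (2) would then force $\lambda(g_0)=0$. Hence this cost proves (b) if $\lambda(g_0)>0$.

Suppose from now on that $\lambda(g_0)=0$. Since $g_0+\gamma1_{Z_j}=\gamma1_{X\setminus B_j}$, restricting the expectation to the event $\{\tau_{B_j}\ge n\}$ gives $\lambda(g_0+\gamma1_{Z_j})\ge\gamma-\kappa(B_j)$. Thus $\Lambda(g_0,\gamma)\ge\gamma-s>0$.

Let $t_i=\gamma2^{-i}$. We construct functions $g_i$ and numbers $\theta_0\ge\theta_1\ge\cdots$ such that

$$\lambda(g_i)<\theta_i<\Lambda(g_i,t_i),\qquad0\le g_{i+1}-g_i\le t_{i+1}1_Y.\tag{15}$$

Start with any $\theta_0\in(0,\gamma-s)$. Given $g_i$ and $\theta_i$, there are two cases.

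If $\Lambda(g_i,t_{i+1})\ge\theta_i$, put $g_{i+1}=g_i$ and choose $\theta_{i+1}\in(\lambda(g_i),\theta_i)$.

If $\Lambda(g_i,t_{i+1})<\theta_i$, choose $j$ such that $g_{i+1}:=g_i+t_{i+1}1_{Z_j}$ satisfies $\lambda(g_{i+1})<\theta_i$, and put $\theta_{i+1}=\theta_i$. For $k\ge j$, we have $g_{i+1}+t_{i+1}1_{Z_k}\ge g_i+t_i1_{Z_k}$. Hence $\Lambda(g_{i+1},t_{i+1})\ge\Lambda(g_i,t_i)>\theta_{i+1}$.

In both cases (15) is preserved. The functions $g_i$ increase uniformly to a function $g$. It equals $\gamma$ outside $Y$, and on $Y$ it satisfies $0\le g\le\sum_{i\ge1}t_i=\gamma$. For each $i$,

$$\lambda(g)=\lim_k\lambda(g_k)\le\theta_i<\Lambda(g_i,t_i)\le\Lambda(g,t_i).$$

Since $t_i\to0$, we conclude that $\Lambda(g,t)>\lambda(g)$ for every $t>0$.

Take $c=g/\gamma\in\mathcal C$. If (2) had a bounded solution, Lemma 4 would give $\Lambda(g,t)\le\widehat l\le\lambda(g)$ for some $t>0$. This contradiction completes the proof. □

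**5. A discussion.** We first express $\gamma^*$ through stationary distributions. Let $\mathcal I$ be the set of probability measures that are invariant under some $f\in F$.

PROPOSITION 2. *Under* (**S**) *and* (**D**), *the set $\mathcal I$ is nonempty, and*

$$\gamma^*=\inf_{\mu\in\mathcal I}\ \lim_{\eta\downarrow0}\ \inf\{\kappa(B):\mu(B)\ge1-\eta\}.$$

PROOF. Let $\mu\in\mathcal I$ and $\mu(B_j')\ge1-2^{-j}$. The sets $B_j=\bigcap_{i\ge j}B_i'$ increase to a set of full measure. By invariance and (5), they form an exhaustion. So $\kappa^*\le\liminf_j\kappa(B_j')$, which proves one inequality.

For the other, and for $\mathcal I\ne\varnothing$, it suffices to show that every viable set $Y$ carries some $\mu\in\mathcal I$. Let $f$ keep the process in $Y$, and let $x\in Y$. A weak* cluster point $\mu$ of $n^{-1}\sum_{k<n}P_x^f(x_k\in\cdot)$ is an invariant finitely additive probability with $\mu(Y)=1$. By invariance and Lemma 3(c) with $g=0$, it is countably additive. □

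For an uncontrolled chain, the formula involves only the iterates of the kernel. The numbers $\alpha_n$ below are close to the measures of noncompactness used by Wu [18].

COROLLARY 1. *Let $A$ be a singleton, and write $P$ for $q$. If $P$ has no invariant probability measure, then $\gamma^*=0$. Otherwise, let $\mu$ be any ergodic invariant probability measure, and put*

$$\alpha_n=\lim_{\eta\downarrow0}\ \sup\{P^n(B|x):x\in X,\ \mu(B)\le\eta\}.$$

*Then $e^{-\gamma^*}=\inf_{n\ge1}\alpha_n^{1/n}$.*

PROOF. The first claim follows from Proposition 2.

Suppose that $\alpha_n<1$. Then (**D**) holds with $\nu=\mu$ and $N=n$. A viable set cannot be $\mu$-null, so it has full measure by ergodicity. Hence $\mu(B_j)\to1$ for every exhaustion. Since $e^{-n\kappa(B)}\le\sup_xP^n(X\setminus B|x)$, we get $e^{-\gamma^*}\le\alpha_n^{1/n}$. This bound is trivial if $\alpha_n=1$.

Conversely, let $0<s<\gamma^*$. For each $n$, choose sets $Z_{n,j}$ with $\mu(Z_{n,j})\le2^{-j}$ and $\sup_xP^n(Z_{n,j}|x)\to\alpha_n$ as $j\to\infty$. By invariance, $P^k(Z_{n,j}|\cdot)\to0$ almost everywhere as $j\to\infty$, for all $k$ and $n$. By Egorov's theorem and Proposition 2, these countably many sequences all converge uniformly on some set $B$ with $\kappa(B)>s$. Conditioning at $\tau_B$ gives $\alpha_n\le r_{n+1}(B)$. Hence $\inf_n\alpha_n^{1/n}\le e^{-s}$. □

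COROLLARY 2. *Assume* (**S**), *and let $X$ be finite. Then $\gamma^*=\min\{\kappa(Y):Y\text{ is viable}\}$. Moreover, $\gamma^*=\infty$ if and only if the controller can reach each viable set from each state, with probability one, in at most $|X|$ steps.*

PROOF. Condition (**D**) holds and every exhaustion is eventually constant. This gives the formula and the "if" part.

For the converse, consider the sets of states from which a viable set $Y$ can be reached with probability one within $n$ steps. They stabilize at some set $Z$ by $n=|X|$. If $Z\ne X$, then $q(X\setminus Z|x,a)>0$ for all $x\notin Z$ and $a\in A(x)$. By compactness these probabilities have a positive lower bound, so $\kappa(Y)<\infty$. □

Without control, the last criterion is the one in [7]. For Example 1 of [14], the formula gives $\gamma^*=\kappa(\{0\})=-\log(1-\rho)$, the value found there by direct calculation. In that example, solvability fails at $\gamma=\gamma^*$.

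Solutions can be nonunique below the threshold. Take $X=A=\{1,2\}$, let the next state be the chosen action, and let $c(x,a)=1_{\{a\ne x\}}$. Then $\gamma^*=\infty$, and every $h$ with $|h(1)-h(2)|\le\gamma$ solves (1) with $l=0$.

REMARK 4. Several familiar hypotheses are lower bounds on $\gamma^*$. Given an exhaustion $\{B_j\}$, fix $(y,b)\in K$ with $q(B_j|y,b)\to1$.

(a) Suppose that $q(B|x,a)-q(B|x',a')\le\Delta<1$ for all arguments. Then (**D**) holds with $\nu$ equal to any one of the measures $q(\cdot|x,a)$. Comparison with $(y,b)$ gives $\limsup_j\sup_Kq(X\setminus B_j|\cdot)\le\Delta$. Hence $\gamma^*\ge-\log\Delta$, which is the bound of [10].

(b) Suppose that $A(x)=A$ and $q(\cdot|x,a)\le Mq(\cdot|x',a)$ for all $x,x',a$. This is a condition of the type used in [9]. Lemma 1(c) with $k=1$ gives (**D**). Using the action $b$ in every state gives $\kappa(B_j)\to\infty$. Hence $\gamma^*=\infty$.

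(c) Suppose that $\sup_{x,\pi}E_x^\pi\tau_{\{z\}}<\infty$ for some state $z$, a simultaneous Doeblin condition as in [6]. Then (**D**) holds with $\nu$ concentrated at $z$, and every viable set contains $z$. Hence $\gamma^*\ge\kappa(\{z\})>0$. This bound is set by the fastest policy for reaching $z$.

We finally compare the uniform bound on $h_\beta$ with the pointwise Condition (**B**). In irreducible denumerable models, the latter has no finite positive threshold.

COROLLARY 3. *Assume* (**S**). *Let $X$ be denumerable and irreducible under every $f\in F$. If* (**D**) *holds, then* (**B**) *holds for all $c\in\mathcal C$ and all $\gamma>0$. If* (**D**) *fails, then for every $\gamma>0$ Condition* (**B**) *fails for some $c\in\mathcal C$.*

PROOF. The only viable set is $X$. Under (**D**), Proposition 1(a) therefore rules out $h_{\beta_n}(x)\to\infty$ for any $x$ and any sequence $\beta_n\to1$. Since also $h_\beta\le\gamma/(1-\beta)$, Condition (**B**) follows. The second claim is Theorem 2(c). □

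The next example shows that (**B**) does not imply the optimality equation, as conjectured in [14]. The underlying phenomenon is known: Cavazos-Cadena [5] gave a communicating Doeblin model in which the optimality inequality is strict. Our example also shows that all costs can be solvable at $\gamma=\gamma^*$.

EXAMPLE 1. Let $X=\{1,2,\ldots\}$, $\nu(\{x\})=2^{-x}$ and $\rho\in(0,1)$. There is one action, and

$$q(B|x)=\rho\nu(B)+(1-\rho)1_B(x).$$

Condition (**D**) holds, and $\kappa(B)=-\log(1-\rho\nu(B))$ for $B\ne X$. Hence $\gamma^*=-\log(1-\rho)$. By Corollary 3, Condition (**B**) holds for all $c\in\mathcal C$ and $\gamma>0$.

Let $(l,h)$ be a real-valued solution of (1). Then $\nu(e^h)<\infty$, and we normalize $h$ so that $\nu(e^h)=1$. The equation becomes

$$e^{h(x)}=\frac{\rho}{e^{l-\gamma c(x)}-(1-\rho)},\qquad\Phi(l):=\sum_{x\ge1}\frac{2^{-x}\rho}{e^{l-\gamma c(x)}-(1-\rho)}=1,\tag{16}$$

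with all denominators positive.

Let $\gamma>\gamma^*$. Put $c(x)=0$ for $x\le n$ and $c(x)=1-1/x$ for $x>n$. Positivity of the denominators forces $e^l\ge(1-\rho)e^\gamma$. Therefore

$$\Phi(l)\le\frac{\rho}{(1-\rho)(e^\gamma-1)}+\frac{\rho}{(1-\rho)\gamma}\sum_{x>n}x2^{-x}.$$

The first term is less than one because $(1-\rho)e^\gamma>1$. So $\Phi(l)<1$ if $n$ is large. For such $n$, equation (1) has no real-valued solution at all, although (**B**) holds.

Now let $\gamma=\gamma^*$, and let $c\in\mathcal C$ be arbitrary. For $l>0$, the denominators in (16) are bounded and bounded away from zero. The function $\Phi$ is continuous on $(0,\infty)$ and tends to zero at infinity. Unless $c\equiv0$, we also have $\Phi(0+)>1$. Hence (1) has a bounded solution for every $c\in\mathcal C$.

Our results do not cover unbounded costs or the weak continuity Condition (**W**), both of which are allowed in [14]. In fact, Theorem 2 is false with (**W**) in place of (**S**). Let $X=A=[0,1]$, and let the next state be the chosen action. Then $\|h_\beta\|\le\gamma$ for every lower semicontinuous cost with values in $[0,1]$. Yet (**D**) fails, because the controller can remain at a point of $\nu$-measure zero. A characterization for weakly continuous models must therefore take a different form.
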